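# Can Any Covariance Beat Isotropy? A Sharp Logarithmic Barrier and the Risk of the $\ell_2$-Boosting Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

With $p$ isotropic Gaussian features, $n$ samples and noise variance $\sigma^2$, the minimum $\ell_1$-norm interpolant (Basis Pursuit) has excess risk about $\sigma^2/\log(p/n)$. We ask whether another covariance can do better, either for Basis Pursuit or for the $\ell_2$-Boosting flow that it is used to model. For Basis Pursuit, not even the constant can be improved: the risk is at least $(1-o(1))\sigma^2/\log(p/n)$ for every covariance and every signal. The proof rests on a sharp inequality between the size of a Lasso fit and its degrees of freedom. We then analyze the flow itself. For every covariance and every signal of small $\ell_1$-norm, one calibrated quantity decides whether the flow overfits benignly, and in the benign regime it gives the risk up to absolute constants. The flow then has the same order of risk as Basis Pursuit and obeys the same logarithmic barrier. Some condition on the signal is necessary. On a one-spike design with signal-to-noise ratio one, Basis Pursuit is consistent while the flow keeps excess risk at least $\sigma^2/10$.

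## 1 Introduction

For the minimum $\ell_2$-norm interpolant, the effect of the covariance on benign overfitting is well understood (Bartlett et al., 2020). Much less is known in $\ell_1$ geometry, where eigenvectors matter as well as eigenvalues.

Su, Li and Liu (2026) study the $\ell_2$-Boosting flow run to interpolation and obtain logarithmic rates for isotropic and spiked-isotropic designs. Two steps connect these calculations to a general statement about boosting. They argue informally that an isotropic tail is the most favorable case (their Remark 5.3), and they identify the endpoint of the flow with Basis Pursuit. Examining these steps raises three difficulties:

- **No coordinatewise formula.** With correlated features, the auxiliary problem of the Convex Gaussian Minimax Theorem (CGMT) is a Lasso with an arbitrary design. Truncated Gaussian moments no longer describe it.
- **No variational description of the flow.** The endpoint depends on the whole path and need not minimize the $\ell_1$-norm.
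- **No sparsity of the flow.** The flow may use more than $n$ features, so counting supports gives no lower bound. Later steps might also cancel errors made earlier.

This leads to our question: ***can any Gaussian covariance make $\ell_1$ interpolation, or boosting itself, absorb noise more efficiently than independent features do?***

Our contributions are as follows.

- **Isotropy is optimal, including the constant.** Uniformly over all covariances and signals, Basis Pursuit has excess risk at least $(1-o(1))\sigma^2/\log(p/n)$ (Theorem 4.1).
- **The risk of the flow for every covariance.** For signals of small $\ell_1$-norm, we give matching upper and lower bounds in the benign regime (Theorem 5.1). They yield a necessary and sufficient condition for benign overfitting, which is explicit for diagonal covariances (Corollary 5.2).
- **A separation.** With a larger signal, Basis Pursuit can be benign while the flow is not, even on a spiked-isotropic design (Theorem 6.1).

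## 2 Related Work

### 2.1 Benign Overfitting in General Norms

Koehler et al. (2021) give sufficient conditions for benign overfitting of minimum-norm interpolants under Gaussian designs. Our inequality (U2) is a variant of their uniform bounds and those of Zhou et al. (2021). Gaussianity matters here: Barzilai and Shamir (2026) show that $\ell_1$ interpolation can fail for sub-Gaussian features.

### 2.2 Implicit Regularization and $\ell_2$-Boosting

Forward stagewise regression agrees with the Lasso under monotonicity conditions, but not in general (Efron et al., 2004; Hastie et al., 2007). For squared loss, steepest descent need not reach a minimum-norm solution (Gunasekar et al., 2018). Results on minimum-norm interpolants therefore do not transfer automatically to the flow. We use the fact that its residual follows the gradient flow of a norm, a class of dynamics studied by Bungert and Burger (2020).

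### 2.3 Sparse Interpolation and $\ell_1$ Generalization

Muthukumar et al. (2020) prove a logarithmic lower bound for isotropic pure noise. Wang et al. (2022) find the exact isotropic risk, and Kur and Pathak (2026) revisit the problem by geometric methods. The closest anisotropic lower bound we know is that of Chatterji and Long (2022). It has order $\sigma^2/\log^2(p/n)$ and covers diagonal covariances with two levels and a bounded signal-to-noise ratio. Theorem 4.1 removes both restrictions and has the correct power and constant.

The calibration in Definition 3.3 is the pure-noise, interpolating case of known fixed-point equations (Li and Wei, 2021; Celentano et al., 2023). Our contribution is to minimize its value over covariances and to show that it governs the flow.

## 3 Preliminaries and Mathematical Setup

### 3.1 Notation

The letters $c,C$ denote positive absolute constants that may change between lines. We write $\Pi_P$ for Euclidean projection onto $P$, and $B_1,B_2$ for the unit $\ell_1$ and $\ell_2$ balls.

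### 3.2 Data Generation Model

**Assumption 3.1 (Gaussian Design).** We observe $Y=\Phi\beta^*+\epsilon$. The matrix $\Phi\in\mathbb R^{n\times p}$, $p>n$, has independent $\mathcal N(0,\Sigma)$ rows with $\Sigma$ positive definite. The noise $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $\Phi$.

The excess risk is $\mathcal E(\beta)=\|\Sigma^{1/2}(\beta-\beta^*)\|_2^2$. An interpolant is *benign* if $\mathcal E/\sigma^2\to0$ in probability.

### 3.3 The Two Interpolants

**Definition 3.2 (Basis Pursuit and the Flow).** Basis Pursuit $\hat\beta_{\rm BP}$ minimizes $\|\beta\|_1$ subject to $\Phi\beta=Y$. The $\ell_2$-Boosting flow is an absolutely continuous path with $\beta(0)=0$ and
$$\dot\beta(t)\in\arg\max_{z\in B_1}\langle\Phi^\top(Y-\Phi\beta(t)),z\rangle\quad\text{for almost every }t.$$
Its residual vanishes in finite time (Lemma C.1), and $\hat\beta_{\rm flow}$ is its value at the first such time. Our bounds hold simultaneously for all solutions.

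### 3.4 Calibration

**Definition 3.3 (Calibrated Variance and Signal Size).** For $g\sim\mathcal N(0,I_p/n)$ and $b>0$, let
$$\beta_b=\arg\min_\beta\ \tfrac12\|g-\Sigma^{1/2}\beta\|_2^2+b\|\beta\|_1,\qquad\Delta(b)^2=\mathbb E\|\Sigma^{1/2}\beta_b\|_2^2 .$$
Let $b_*$ be the unique solution of $\mathbb E\|\beta_b\|_0=n$ (see Appendix A). Set
$$\theta=\Delta(b_*)\in(0,1),\qquad\varsigma=\Big(\frac{b_*\|\beta^*\|_1}{\sigma}\Big)^{1/2}\Big(1+\frac{\|\Sigma^{1/2}\beta^*\|_2}{\sigma}\Big).$$

The number $\theta$ depends only on $\Sigma$ and $n$. Under pure noise, $\varsigma=0$.

## 4 Optimality of Isotropic Designs for Basis Pursuit

In this section, both the covariance and the signal are arbitrary.

**Theorem 4.1 (Sharp Logarithmic Barrier).** Let $n\to\infty$, $p/n\to\infty$ and $\log p=o(n)$. For every $\delta>0$,
$$\sup_{\Sigma,\beta^*}\ \mathbb P\Big(\mathcal E(\hat\beta_{\rm BP})\le(1-\delta)\frac{\sigma^2}{\log(p/n)}\Big)\to0 .$$

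The constant comes from the following inequality, which does not involve the ambient dimension.

**Proposition 4.2 (The Cost of a Degree of Freedom).** Let $P=\{x:\langle a_j,x\rangle\le1,\ j\le M\}$ and $m(x)=x-\Pi_Px$. Let $G$ be a standard Gaussian vector and $k=\mathbb E\langle G,m(G)\rangle$. For $0<\eta<1$ and $0<k_0\le M$, put
$$L=\frac2{1-\eta}\log\frac{eM}{\eta^{3/2}k_0}.$$

1. If $k\ge k_0$, then $\mathbb E\|m(G)\|_2^2\ge2(1-\eta)k_0/(L+1)$.
2. In all cases, $\operatorname{Var}\langle G-m(G),m(G)\rangle\le L\max(k,k_0)$.

A Lasso fit with $p$ features has the form $m(G)$ with $M=2p$, and $k$ is its number of degrees of freedom. So for any design, spending $k\ll p$ degrees of freedom on pure noise costs squared error at least $(1-o(1))k/\log(p/k)$. Orthogonal designs attain this value.

*Proof Sketch and Techniques.* A union bound over $n$-sparse supports gives only half of the constant. To recover the other half, we turn the noise on gradually and follow $y(t)=\mathbb E\langle G,m(tG)\rangle$. Stein's identity expresses $y$ through the dimension of the active subspace, while $y'$ is the energy of $G$ in that subspace. Counting subspaces gives $y'\le Ly/t$. Degrees of freedom therefore cannot appear abruptly, which bounds $\mathbb E\|m(G)\|_2^2=2\int_0^1y$ from below. The signal is absorbed into the vertices of a polytope, and the CGMT transfers the bound to Basis Pursuit. Appendix B contains the full proof.

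**Remark 4.3 (Sharpness).** Wang et al. (2022, Theorem 1) prove that $\mathcal E(\hat\beta_{\rm BP})=(1+o_P(1))\sigma^2/\log(p/n)$ when $\Sigma=I_p$, $Cn\log^2n\le p\le\exp(cn^{1/5})$ and $\|\beta^*\|_0\le cn/\log^5(p/n)$. In that range, isotropy thus minimizes the risk to first order among all covariances.

## 5 Risk of the Boosting Flow under Arbitrary Covariances

We now turn to the algorithm itself.

**Theorem 5.1 (Matching Bounds for the Flow).** Let $p>n\ge C$ and $\zeta=\varsigma+(\log n)/n$. With probability at least $1-1/n$, both $\hat\beta=\hat\beta_{\rm flow}$ and $\hat\beta=\hat\beta_{\rm BP}$ satisfy
$$\mathcal E(\hat\beta)\ge\sigma^2(c\,\theta^2-C\zeta),$$
and, provided $\theta^2+\zeta\le c$,
$$\mathcal E(\hat\beta)\le C\sigma^2(\theta^2+\zeta).$$

The constants do not depend on $\Sigma$, not even through its condition number.

*Proof Difficulties, Sketch, and Techniques.*

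- **Upper bound.** We bound the largest feature correlation from below, uniformly over residual directions. The loss is proportional to the distance from the noise direction. A differential inequality keeps that distance at $O(\theta)$ on average. The $\ell_1$ length of the path is then within a factor $1+O(\theta^2)$ of optimal, which suffices.
- **Lower bound.** A small final error might conceal a large excursion that is later undone. We exclude this by cutting the path once a small fixed fraction of the noise has been fitted. The possible early segments have low Gaussian complexity. This lets us rotate the final fit toward the current residual, uniformly over those segments. After a large excursion, the rotated fit would be more correlated with the residual than any feature allows.

Appendix C contains the full proof.

**Corollary 5.2 (When the Flow Is Benign).** Let $n\to\infty$ with $p>n$ and $\varsigma\to0$.

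1. The flow is benign if and only if $\theta\to0$, if and only if Basis Pursuit is benign.
2. If $\zeta\log(2p/n)\to0$, then $\mathcal E(\hat\beta_{\rm flow})\ge c\sigma^2/\log(2p/n)$ with probability tending to one.
3. If $\Sigma$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_p$, the flow is benign if and only if
$$\frac1n\sum_{j=1}^p\exp\Big(-A\,\frac{\lambda_{\lceil\delta n\rceil}}{\lambda_j}\Big)\to\infty\quad\text{for all fixed }A>0\text{ and }\delta\in(0,\tfrac12).$$

**Remark 5.3 (Examples).** For $\lambda_j=j^{-a}$ with fixed $a>0$, the sum in part 3 is $O(n)$. The flow is then never benign, however large $p$ is.

For a diagonal spiked-isotropic design with $k^*=o(n)$ spikes and $p/n\to\infty$, formula (7) gives
$$\frac c{\log(p/n)}\le\theta^2\le C\Big(\frac{k^*}n+\frac1{\log(p/n)}\Big).$$
When $\zeta=o(\theta^2)$, the rates that Su et al. state through Basis Pursuit thus hold for the flow itself. For $\Sigma=I_p$ and bounded signal-to-noise ratio, $\varsigma=o(\theta^2)$ holds whenever $\|\beta^*\|_0=o(n/\log^5(p/n))$.

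## 6 Separation under a Spiked-Isotropic Design

The equivalence in Corollary 5.2 fails without a condition on the signal.

**Theorem 6.1 (Benign Basis Pursuit, Non-Benign Flow).** Let $n\to\infty$ and $\log p/\log n\to\infty$. Set
$$a=\sqrt{\frac{2\log p}n},\qquad\Sigma=I_p+a^2\mathbf 1\mathbf 1^\top,\qquad\beta^*=\frac{\sigma}{ap}\mathbf 1 .$$
Then Basis Pursuit is benign, whereas $\mathbb P\big(\mathcal E(\hat\beta_{\rm flow})\ge\sigma^2/10\big)\to1$.

This covariance satisfies Assumption 5.2 of Su et al. with $k^*=1$. The signal is dense, lies along the leading eigenvector, and has $\|\Sigma^{1/2}\beta^*\|_2/\sigma\to1$.

*Proof Sketch and Techniques.* Each feature is a common factor plus an individual part. Basis Pursuit uses the factor for the signal and the individual parts for the noise. The flow can fit the factor only at bounded speed. Meanwhile the individual parts follow the whole residual and absorb some of the signal, which is never recovered. The limiting dynamics are planar and can be solved explicitly (Appendix D).

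## 7 Conclusion and Discussion

### 7.1 Conclusion

No Gaussian covariance improves on the isotropic risk of Basis Pursuit to first order. For signals of small $\ell_1$-norm, the flow is benign on exactly the same designs and with the same order of risk. For larger signals, one method can be consistent while the other is not.

### 7.2 Discussion

Our constants for the flow are not sharp, so we do not determine whether isotropy minimizes its leading constant. We also leave open whether a signal with large $\varsigma$ can help the flow pass the logarithmic barrier. Theorem 4.1 rules this out for Basis Pursuit.

## Appendix A. Normalization and Standard Tools

**Normalization.** From now on $|\cdot|$ is the Euclidean norm. Condition on $\epsilon$, put $\hat\sigma=|\epsilon|/\sqrt n$, and rotate $\mathbb R^n$ so that $\epsilon=|\epsilon|e_1$. Write $\Phi=\sqrt n\,X\Sigma^{1/2}$, where $X$ has i.i.d. $\mathcal N(0,1/n)$ entries.

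Put $w=\Sigma^{1/2}\beta/\hat\sigma$, define $w^*$ likewise, and let $v=w-w^*$. Interpolation means $Xv=e_1$, and $\mathcal E=\hat\sigma^2|v|^2$.

Let $\|\cdot\|$ be the norm with unit ball $K=\Sigma^{1/2}B_1$, so that $\|w\|=\|\beta\|_1/\hat\sigma$. With $K^\circ$ the polar body, define
$$d_b(x)=\operatorname{dist}(x,bK^\circ)=\max_{|z|\le1}\{\langle x,z\rangle-b\|z\|\}.$$
Then, for all $x$ and $z$,
$$\langle x,z\rangle\le b\|z\|+d_b(x)|z|.\tag{1}$$

**Polyhedral projections.** For $P$ as in Proposition 4.2, the map $m$ is 1-Lipschitz and is the gradient of $|m|^2/2$. Let $V(x)$ be the span of the constraints active at $\Pi_Px$. Then $m(x)\in V(x)$, and the Jacobian of $m$ is $\Pi_{V(x)}$ almost everywhere (Tibshirani and Taylor, 2012).

**Calibration.** The Lasso fit is $m_b=\Sigma^{1/2}\beta_b=g-\Pi_{bK^\circ}g$, so $\Delta(b)^2=\mathbb E\,d_b(g)^2$. Hence $\Delta$ is convex, is $C^1$, and decreases strictly from $\sqrt{p/n}$ to $0$.

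We have $\partial_b(d_b^2/2)=-\|m_b\|$ and $b\|m_b\|=\langle g-m_b,m_b\rangle$. Stein's identity therefore gives
$$\tfrac1n\mathbb E\|\beta_b\|_0=\mathbb E\langle g,m_b\rangle=\Delta(b)\,\big(\Delta(b)-b\Delta'(b)\big).$$
By convexity, the right side decreases strictly and continuously from $p/n$ to $0$. So $b_*$ is well defined, $\theta<1$, and $-b_*\Delta'(b_*)=(1-\theta^2)/\theta$. The tangent line at $b_*$ gives
$$\Delta(b)\ge\theta+\frac{1-\theta^2}{\theta}\Big(1-\frac b{b_*}\Big)\qquad(b>0).\tag{2}$$

**Gaussian minimax theorem** (GMT; Gordon, 1985; Thrampoulidis et al., 2015). Let $g\sim\mathcal N(0,I_p/n)$ and $h\sim\mathcal N(0,I_n/n)$ be independent. Let $u,z$ range over compact sets and let $F$ be continuous. Minimize over one variable the maximum over the other of
$$\langle u,Xz\rangle+F(u,z)\qquad\text{and of}\qquad|u|\langle g,z\rangle+|z|\langle h,u\rangle+F(u,z),$$
and call the values PO and AO. Then $\mathbb P({\rm PO}\le t)\le2\mathbb P({\rm AO}\le t)$. If the sets are convex and $F$ is convex–concave, then also $\mathbb P({\rm PO}\ge t)\le2\mathbb P({\rm AO}\ge t)$, which is the CGMT. By taking limits in $t$, both statements also hold for the events with strict inequalities.

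The GMT remains valid if the minimizer also chooses a parameter $v$, from a compact set, that enters only $F$. To see this, append $\gamma v$ to the minimized variable, enlarge $X$ independently, and let $\gamma\to0$.

**Sudakov–Fernique inequality** (see Chatterjee, 2005). If two Gaussian processes have the same mean function, the one with smaller increment variances has the smaller expected supremum.

We also use Gaussian concentration and the Gaussian Poincaré inequality.

## Appendix B. Missing Proofs of Proposition 4.2 and Theorem 4.1

### B.1 Proof of Proposition 4.2

Let $V$ be a random subspace spanned by some of the $a_j$. There are at most $\binom Md$ candidates of dimension $d$, and each fixed one satisfies $\mathbb E\exp(\frac{1-\eta}2|\Pi_VG|^2)=\eta^{-d/2}$. With $\lambda=\log(M/(\eta^{3/2}k_0))$, Jensen's inequality gives
$$\tfrac{1-\eta}2\,\mathbb E|\Pi_VG|^2-\lambda\,\mathbb E\dim V\le\log\sum_d\binom Md\big(\eta^{-1/2}e^{-\lambda}\big)^d\le\eta k_0 .$$
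Therefore
$$\mathbb E|\Pi_VG|^2\le L\max(\mathbb E\dim V,\ \eta k_0).\tag{3}$$

*Part 1.* Let $y(t)=\mathbb E\langle G,m(tG)\rangle$ for $0\le t\le1$. Stein's identity gives $y(t)=t\,\mathbb E\dim V(tG)$. Differentiation gives $y'(t)=\mathbb E|\Pi_{V(tG)}G|^2$ almost everywhere.

By (3), the function $\tilde y=\max(y,\eta k_0)$ satisfies $\tilde y'\le L\tilde y/t$. Since $\tilde y(1)\ge k_0$, we get $\tilde y(t)\ge k_0t^L$. Thus $y(t)\ge k_0t^L$ for $t>\eta^{1/L}$. Finally $y\ge0$ and $m(0)=0$, so
$$\tfrac12\mathbb E|m(G)|^2=\int_0^1y(t)\,dt\ge\frac{(1-\eta)k_0}{L+1}.$$

*Part 2.* The function $\langle x-m(x),m(x)\rangle$ is nonnegative because $0\in P$. Its gradient is $\Pi_Vx-m$, and
$$|\Pi_Vx|^2=|\Pi_Vx-m|^2+2\langle x-m,m\rangle+|m|^2\ge|\Pi_Vx-m|^2 .$$
Apply the Poincaré inequality and (3). ∎

### B.2 Projection onto a Polytope with Few Vertices

Put $\ell=\log(p/n)$, so that $\ell\to\infty$ and $\ell=o(n)$.

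**Lemma B.1.** Let $Q$ be the convex hull of $2p$ points and let $\pi=\Pi_QG$. If $\mathbb E\langle G,\pi\rangle\ge(1-o(1))n$, then $\mathbb E|\pi|^2\ge(1-o(1))n/\ell$.

*Proof.* We may assume $\mathbb E|\pi|^2\le n/\ell=o(n)$. The function $\langle G,\pi\rangle-|\pi|^2/2$ has gradient $\pi$, so its variance is $o(n)$. Hence $B=\langle G-\pi,\pi\rangle$ is at least $(1-o(1))n$ with probability tending to one. A median $b$ of $B$ thus satisfies $b\ge(1-o(1))n$.

For $t>0$, define
$$P_t=\{x:\langle z,x\rangle\le t\ \text{ for all }z\in Q\},\qquad m_t=G-\Pi_{P_t}G,\qquad N_t=\langle G-m_t,m_t\rangle/t .$$
Let $N$ be the support function of $P_1$. Then $m_t$ minimizes $\frac12|G-z|^2+tN(z)$, and $N_t=N(m_t)$. So $N_t$ is nonincreasing in $t$, and so is $|m_t|=\operatorname{dist}(G,P_t)$.

If $B>0$, the optimality condition for $\pi$ shows that $G-\pi\in P_B$ and that $\pi$ is normal to $P_B$ there. Thus $m_B=\pi$ and $N_B=1$. We now use both sides of the median.

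- With probability at least $\frac12-o(1)$, we have $0<B\le b$ and hence $|m_b|\le|\pi|$. Both norms have variance at most one, so $(\mathbb E|m_b|^2)^{1/2}\le(\mathbb E|\pi|^2)^{1/2}+C$.
- With probability at least $\frac12$, we have $B\ge b$ and hence $\langle G-m_b,m_b\rangle\ge b$. The mean of this variable is at most $k=\mathbb E\langle G,m_b\rangle$.

Fix $\eta$ and take $M=2p$, $k_0=(1-\eta)n$. If $k<k_0$, then Proposition 4.2(2) and Chebyshev's inequality give $\frac12\le Ln/(b-k_0)^2=O(\ell/n)$. This is false for large $n$.

So $k\ge k_0$, and Proposition 4.2(1) gives $\mathbb E|m_b|^2\ge((1-\eta)^3-o(1))n/\ell$. Since $n/\ell\to\infty$ and $\eta$ is arbitrary, the lemma follows. ∎

### B.3 Proof of Theorem 4.1

Since $\hat\sigma/\sigma\to1$ in probability, it suffices to treat an arbitrary sequence $(\Sigma,w^*)$ in the normalized model. Fix $\delta\in(0,1)$ and put
$$R^2=\frac{1-\delta}\ell,\qquad\gamma=\frac{\delta^2}{36},\qquad Q_T=TK-w^*,\qquad f(v)=\langle g,v\rangle-\tfrac12|v|^2 .$$

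For the problem $\min_v|e_1-Xv|$, the auxiliary value has the law of $\min_v\big(\big|e_1-|v|h\big|-\langle g,v\rangle\big)_+$. Uniformly over $|v|\le2R$,
$$\big|e_1-|v|h\big|-\langle g,v\rangle=1-f(v)+O(R^4)+O_P(R/\sqrt n)=1-f(v)+o_P(R^2).\tag{4}$$

**Choice of level.** Let $T_0$ be the least $T\ge0$ for which $Q_T$ meets $RB_2$. For $T\ge T_0$, let $\omega(T)=\mathbb E\max_{Q_T\cap RB_2}f$. This function is concave and nondecreasing, and it is right-continuous by compactness. Hence it is continuous. At $T_0$ the intersection is a single point, so $\omega(T_0)\le0$.

Choose $T$ with $\omega(T)=1-\gamma R^2$ if there is one. Otherwise $\omega<1-\gamma R^2$ everywhere, and we choose $T$ with $Q_T\supset RB_2$.

**No small solution at this level.** By concentration, $\max_{Q_T\cap RB_2}f=\omega(T)+o_P(R^2)$. By (4) and the GMT, with probability tending to one, $Q_T\cap RB_2$ contains no solution of $Xv=e_1$. This finishes the proof in the second case.

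**Some solution at this level.** In the first case, let $\pi=\Pi_{Q_T}g$, which maximizes $f$ on $Q_T$. Then $\mathbb E\langle g,\pi\rangle\ge\omega(T)=1-o(1)$. Lemma B.1 applied to $\sqrt n\,Q_T$, together with concentration, gives $|\pi|\ge(1+\delta/3)R$ with probability tending to one.

Let $v_0$ maximize $f$ on $Q_T\cap RB_2$. Let $v_1$ be the point of the segment $[v_0,\pi]$ at distance $\delta R/3$ from $v_0$. Along this segment, $f$ has second derivative $-1$ and is largest at $\pi$. Therefore
$$f(v_1)\ge f(v_0)+\frac{\delta^2R^2}{18}=1+\gamma R^2+o_P(R^2).$$
By (4) and the CGMT, $Q_T$ contains a solution of $Xv=e_1$ with probability tending to one. The Basis Pursuit error then lies in $Q_T$, and hence outside $RB_2$. ∎

## Appendix C. Missing Proofs of Theorem 5.1 and Corollary 5.2

Put $s=\|w^*\|$. We work on the event $\hat\sigma/\sigma\in[\frac12,2]$. There we may redefine $\varsigma=(b_*s)^{1/2}(1+|w^*|)$ at the cost of constants.

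Let $\tau=C\sqrt{(\log n)/n}$, with $C$ so large that each of the following fails with probability at most $n^{-4}$:

- the vector $h$ is within $\tau/4$ of a unit vector orthogonal to $e_1$;
- for a given $b$, we have $|d_b(g)-\Delta(b)|\le\tau/4$.

The initial residual $r(0)=e_1+Xw^*$ has the law of $e_1+|w^*|h$. We may therefore assume
$$1-\tau^2\le|r(0)|\le1+2|w^*| .$$

### C.1 Deterministic Properties of the Flow

The function $\rho(x)=\max_{z\in K}\langle x,Xz\rangle$ is almost surely a norm on $\mathbb R^n$. After a linear change of time, the error $v(t)$ and the residual $r(t)=e_1-Xv(t)$ satisfy
$$v(0)=-w^*,\qquad\dot v\in K,\qquad\langle r,X\dot v\rangle=\rho(r).$$
In particular $\|v(t)\|\le s+t$, and $|\langle x,\dot r\rangle|\le\rho(x)$ for every $x$.

Write $u(t)=r(t)/|r(t)|$ and $b(t)=\rho(u(t))$. Let $T$ be the first zero of $r$, and let $t_0$ be the first time at which $|r|\le1$. Part (a) below is standard for gradient flows of norms. Part (b) follows an argument of Bruck (1975), and part (c) adapts one of DeVore and Temlyakov (1996).

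**Lemma C.1.**

(a) We have $\frac d{dt}|r|=-b(t)$ and $T<\infty$. Both $\rho(r(t))$ and $b(t)$ are nonincreasing.

(b) For $t\le t'$, we have $|r(t)+r(t')|\ge2|r(t')|$.

(c) If $\rho\ge\frac12|\cdot|$, then $t_0^2\le4s|r(0)|^2$.

*Proof.* (a) The first identity is immediate. It gives $T<\infty$ because $\rho$ is a norm. Since $-\dot r\in\partial\rho(r)$, the chain rule gives $\frac d{dt}\rho(r)=-|\dot r|^2$. Hence $\dot b=(b^2-|\dot r|^2)/|r|\le0$.

(b) For $t\le t'$, we have $\frac d{dt}\frac12|r(t)+r(t')|^2\le-\rho(r(t))+\rho(r(t'))\le0$.

(c) Suppose $t_0>0$ and put $F=|r|^2-1$ on $[0,t_0]$. Then
$$\tfrac12F\le\langle r,r-e_1\rangle\le(s+t)\rho(r)=-\tfrac12(s+t)\dot F .$$
So $(s+t)F$ is nonincreasing. Also $\dot F\le-1$, which gives $F(t_0/2)\ge t_0/2$. Thus $t_0^2/4\le sF(0)$. ∎

### C.2 Two Uniform Inequalities

**Lemma C.2.** With probability at least $1-n^{-2}$, the following hold for all unit vectors $u$, all $v$, and all $b$ with $\Delta(b)\le3$:
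$$\Delta(\rho(u))\le|u-e_1|+\tau,\tag{U1}$$
$$|e_1-Xv|\ge\sqrt{1+|v|^2}-b\|v\|-(\Delta(b)+\tau)|v|.\tag{U2}$$

*Proof.* Consider the grid consisting of $0$ and the levels $b'$ for which $\Delta(b')\le4$ is a multiple of $\tau/4$. It has $O(\sqrt n)$ points, and we take a union bound over them.

For (U1), apply the GMT to $\min_u\max_{|z|\le1}\{\langle u,Xz\rangle-b'\|z\|\}$, over unit $u$ with $|u-e_1|\le\Delta(b')-3\tau/4$. If this set is nonempty, the auxiliary value is at least $d_{b'}(g)+\min_u\langle h,u\rangle\ge\tau/4$. So every such $u$ has $\rho(u)>b'$. A vector violating (U1) would contradict this at a grid level with $\Delta(b')-|u-e_1|\in[3\tau/4,\tau]$.

For (U2), inequality (1) gives, for all $v$,
$$\big|e_1-|v|h\big|-\langle g,v\rangle\ge\sqrt{1+|v|^2}-b'\|v\|-(\Delta(b')+\tau/2)|v| .$$
The GMT, applied on increasing balls, transfers this bound to $|e_1-Xv|$. For general $b$, use the largest grid level $b'\le b$. ∎

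Multiplying $K$ by a constant multiplies $\rho$ and every level $b$ by that constant, and divides $s$ and time by it. It changes neither $\theta$, nor $\varsigma$, nor the events used in this appendix. We may thus normalize $K$ after these events are fixed.

### C.3 The Upper Bound

Normalize $b_*=1$, and suppose that $\alpha^2=\theta^2+\tau^2+\varsigma$ is small. By (2) and (U1),
$$1-\rho(u)\le2\alpha(|u-e_1|+\alpha)\qquad\text{for all unit }u .$$
So $\rho\ge\frac12|\cdot|$. Lemma C.1 then gives $s+t_0\le C\alpha^2$, $T-t_0\le2$ and $|r(t)|\ge(T-t)/2$.

By (U2) at $b=1$,
$$\min_v\{|e_1-Xv|+\|v\|\}\ge\sqrt{1-(\theta+\tau)^2}\ge1-2\alpha^2 .$$
By duality there is $u_*$ with $|u_*|\le1$, $\rho(u_*)\le1$ and $\langle u_*,e_1\rangle\ge1-2\alpha^2$. In particular $|u_*-e_1|\le2\alpha$.

Define
$$D(t)=\alpha^2+|r|-\langle u_*,r\rangle\ \ge\ \alpha^2+\tfrac12|r|\,|u-u_*|^2 .$$
We have $D(t_0)\le3\alpha^2+s+t_0\le C\alpha^2$. On $[t_0,T)$,
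$$\dot D\le1-b(t)\le2\alpha(|u-u_*|+3\alpha)\le C\alpha\sqrt{\frac{D}{T-t}} .$$
Integrating gives $D\le C\alpha^2$ throughout, and then $\int_{t_0}^T(1-b(t))\,dt\le C\alpha^2$. Since $\int_{t_0}^Tb(t)\,dt=|r(t_0)|\le1$, we obtain $T\le1+C\alpha^2$.

Both interpolants have $\|w\|\le T$, so their errors satisfy $\|v\|\le1+C\alpha^2$. Now (U2) gives $\sqrt{1+|v|^2}\le1+C\alpha^2+2\alpha|v|$. Hence $|v|\le C\alpha$.

### C.4 A Rotation Lemma

In this subsection and the next, $g=X^\top e_1$ is the first row of $X$. For given $b$ and $\eta$, define
$$H(x,v)=\max_z\Big\{\langle x,z\rangle-b\|z-v\|-\frac{|z|^2}{2\eta}\Big\},\qquad J(v)=\eta\big(\langle g,v\rangle-b\|v\|\big).$$

**Lemma C.3.** Fix $\eta\le1/80$, $\varphi\in[\tau,8\eta]$ and $b$ with $\Delta(b)\le\varphi$. Let $W=\{v:b\|v\|\le2\eta^2,\ |v|\le5\varphi\}$. With probability at least $1-Cn^{-4}$,
$$\langle u,Xv\rangle\ge H(g,v)+J(v)-C_1\eta\varphi^2$$
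for all $v\in W$ and all unit $u$ with $|u-e_1|\le\varphi$ and $\rho(u)\le b$. The constant $C_1$ is absolute and does not depend on $\eta$.

*Proof.* **Step 1: comparison.** If $\rho(u)\le b$, then $\langle u,Xv\rangle\ge\langle u,Xz\rangle-b\|z-v\|$ for every $z$. It therefore suffices to bound from below
$$\min_{v\in W,\ |u|=1,\ |u-e_1|\le\varphi}\ \sup_z\ \{\langle u,Xz\rangle-b\|z-v\|-H(g,v)-J(v)\}.$$

Write $u=(\cos\psi,q)$, where $|q|=\sin\psi\le\varphi$ and $0\le\psi\le2\varphi$. Condition on $g$ and apply the GMT to the other rows of $X$, with $z$ in increasing balls. This replaces $\langle u,Xz\rangle$ by $\langle G_\psi,z\rangle+|z|\langle h,q\rangle$. Here $G_\psi=g\cos\psi+g'\sin\psi$, and $g'$ is an independent copy of $g$.

On the event $|h|^2\le2$, we have $|z|\langle h,q\rangle\ge-|z|^2/(2\eta)-\eta\varphi^2$. The auxiliary value is then at least $-\Xi-\eta\varphi^2$, where
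$$\Xi=\sup_{v\in W,\ 0\le\psi\le2\varphi}\{H(g,v)-H(G_\psi,v)+J(v)\}.$$

**Step 2: rotation.** We use the Maurey–Pisier rotation (Pisier, 1986). The maximizer in $H$ is
$$z(x,v)=\nabla_xH(x,v)=\eta x-\Pi_{\eta bK^\circ}(\eta x-v).$$
It is 1-Lipschitz in $v$, and $|z(x,v)|\le\eta\,d_b(x)+|v|$.

The derivative $\dot G_t$ is an independent copy of $G_t$, and $g=G_t\cos t-\dot G_t\sin t$. Integrating along the rotation gives
$$\Xi\le\frac1{2\varphi}\int_0^{2\varphi}\max(\Xi_t^+,\Xi_t^-)\,dt,\qquad\Xi_t^\pm=\sup_{v\in W}\{\pm2\varphi\langle z(G_t,v),\dot G_t\rangle+J(v)\}.$$

**Step 3: the suprema.** Given $G_t$, the variable $\Xi_t^\pm$ is the supremum of a Gaussian process. The coefficient of $\dot G_t$ is $\pm2\varphi z(G_t,v)-\eta v\sin t$. It is $3\varphi$-Lipschitz in $v$ and has norm at most $C\varphi(d_b(G_t)+\varphi)$. By the Sudakov–Fernique inequality,
$$\mathbb E[\Xi_t^\pm\mid G_t]\le\eta\,\mathbb E\Big[\sup_{v\in W}\{\lambda\langle\tilde G,v\rangle-b\|v\|\}\ \Big|\ G_t\Big].$$
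Here $\lambda\tilde G=G_t\cos t+(3\varphi/\eta)\dot G_t$, with $\tilde G\sim\mathcal N(0,I_p/n)$ and $\lambda^2\le1+9\varphi^2/\eta^2\le C$. By (1), the inner supremum is at most
$$2\eta^2(\lambda-1)_++5\lambda\varphi\,d_b(\tilde G)\le9\varphi^2+C\varphi\,d_b(\tilde G).$$

The $L^{\log n}$ norms of $d_b(\tilde G)$ and $d_b(G_t)$ are at most $\Delta(b)+C\tau\le C\varphi$. Adding the conditional Gaussian fluctuation gives
$$\|\Xi_t^\pm\|_{L^{\log n}}\le C\eta\varphi^2+C\tau\varphi^2\le C\eta\varphi^2 .$$
By Minkowski's inequality, the positive part of $\Xi$ obeys the same bound. Markov's inequality finishes the proof. ∎

Fix the absolute constant $\eta\le1/80$ so that $8C_1\eta\le\frac14$, and define $b_1$ by $\Delta(b_1)=1$. By a union bound, we may assume that Lemma C.3 holds for all admissible pairs $b=b_1(1+i/n)$, $0\le i\le3n$, and $\varphi=2^j\tau$, $j\ge0$. The total failure probability of all our events is at most $1/n$.

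### C.5 The Lower Bound

Let $\hat v$ be the error of either interpolant, and put $\vartheta^2=|\hat v|^2+\tau^2+16\varsigma$. We must show $\theta\le C\vartheta$. Since $\theta<1$, we may assume that $\vartheta$ is small compared with $\eta^2$. Constants may now depend on the fixed $\eta$.

**Step 1: consequences of a small error.** Normalize $T+s=1$ for the flow, and $\|\hat w\|+s=1$ for Basis Pursuit. In both cases $\|\hat v\|\le1$. Apply (U2) to $\hat v$ at the levels $\rho(u)$, $b_*$ and $b_1$, using (U1) for the first. For all unit $u$,
$$\rho(u)\ge1-\vartheta(|u-e_1|+2\vartheta),\qquad b_*\ge1-\vartheta(\theta+\vartheta),\qquad b_1\ge\tfrac12 .\tag{5}$$
Thus $s\le2\varsigma^2$. For the flow, Lemma C.1 also gives $s+t_0\le8\varsigma\le\vartheta^2/2$ and $|r(t)|\ge(T-t)/2$.

It suffices to find a unit vector $u$ with
$$|u-e_1|\le C\vartheta,\qquad\rho(u)\le1+C\vartheta^2.\tag{6}$$
Indeed, (U1), (2) and (5) then give
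$$C\vartheta\ge\Delta(\rho(u))\ge\theta-C\vartheta(\theta+\vartheta)/\theta,$$
and so $\theta\le C\vartheta$.

**Step 2: Basis Pursuit.** By duality, some unit $u$ satisfies $\langle u,e_1+Xw^*\rangle=\|\hat w\|\rho(u)$. Hence
$$1-\tfrac12|u-e_1|^2=\langle u,e_1\rangle\ge(1-2s)\rho(u).$$
Together with (5), this gives (6).

**Step 3: the late part of the flow.** Let $t_1$ be the time at which $|r|=1-\eta^2$. Write $u_1,v_1,\bar b$ for the values of $u,v,b$ at $t_1$, and put $\varphi_1=|u_1-e_1|$. Define
$$\delta=\int_{t_1}^T(1-b(t))\,dt=T-t_1-(1-\eta^2),$$
$$E=\int_{t_1}^T(\bar b-b(t))\,dt=\bar b\,(T-t_1)-(1-\eta^2)\ge0 .$$

By (5), $\delta\le3\vartheta$. Monotonicity of $b(t)$ gives $\bar b\,(t_1-t_0)\le\eta^2$, while $t_1-t_0=\eta^2-\delta-(s+t_0)$. It follows that
$$\bar b\le2,\qquad\max(\bar b-1,\ E)\le C(\delta_++\vartheta^2).$$

For $t\ge t_1$, the quantity $|r|-\langle u_1,r\rangle=\frac12|r|\,|u-u_1|^2$ starts at zero and has derivative at most $\bar b-b(t)$. So it is at most $E$, and $|u(t)-u_1|\le2\sqrt{E/(T-t)}$. Integrating (5) gives $\delta\le\vartheta(\varphi_1+2\vartheta+4\sqrt E)$. Combining this with the previous display,
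$$\max(\bar b-1,\ E)\le C\vartheta(\varphi_1+\vartheta).$$
To obtain (6) for $u_1$, it remains to prove $\varphi_1\le C\vartheta$.

**Step 4: Lemma C.3 applies to the early part.** By Lemma C.1(b) and $|r(t_0)|\le1$,
$$\langle u_1,r(t_0)\rangle\ge\frac{3(1-\eta^2)^2-1}{2(1-\eta^2)}\ge1-3\eta^2 .$$
Also $|\langle u_1,e_1-r(t_0)\rangle|\le\bar b\,(s+t_0)\le\eta^2$. Hence $\varphi_1\le3\eta$.

Choose a grid value $\varphi\in[\varphi_1+\vartheta,\,2(\varphi_1+\vartheta)]$, so that $\varphi\le8\eta\le\frac1{10}$. By (U1), $\Delta(\bar b)\le\varphi<1$. Thus $b_1\le\bar b\le2\le4b_1$, and there is a grid level $b\in[\bar b,\bar b+2/n]$. It satisfies $\Delta(b)\le\varphi$ and $b\le\bar b+\vartheta^2$.

Next,
$$\bar b\|v_1\|\le\bar b\,(t_1-t_0)+\bar b\,(s+t_0)\le\eta^2+\vartheta^2,$$
so $b\|v_1\|\le\eta^2+2\vartheta^2\le2\eta^2$. Applying (U2) to $v_1$ at level $\bar b$ gives $\sqrt{1+|v_1|^2}\le1+\varphi^2+2\varphi|v_1|$. This forces $|v_1|\le5\varphi$, so $v_1\in W$.

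**Step 5: conclusion.** We evaluate the three terms in Lemma C.3.

- The left side is $\langle u_1,Xv_1\rangle=\langle u_1,e_1\rangle-|r(t_1)|=\eta^2-\varphi_1^2/2$.
- Since $\langle g,v_1\rangle=1-\langle e_1,r(t_1)\rangle\ge\eta^2$, we have $J(v_1)\ge-2\eta\vartheta^2$.
- Taking $z=\hat v$ gives $H(g,v_1)\ge1-b\,(T-t_1)-\vartheta^2/(2\eta)\ge\eta^2-E-C\vartheta^2$.

The lemma and Step 3 now yield
$$\tfrac12\varphi_1^2\le E+C\vartheta^2+8C_1\eta(\varphi_1^2+\vartheta^2)\le C\vartheta(\varphi_1+\vartheta)+\tfrac14\varphi_1^2 .$$
Hence $\varphi_1\le C\vartheta$, which proves Theorem 5.1. ∎

### C.6 Proof of Corollary 5.2

Part 1 is immediate from Theorem 5.1. For part 2, apply Proposition 4.2 to $P=\sqrt n\,b_*K^\circ$ with $M=2p$, $k_0=n$ and $\eta=\frac12$. It gives $\theta^2\ge c/\log(2p/n)$.

For part 3, put $\kappa_j=b_*\sqrt{n/\lambda_j}$ and $\bar F(x)=\mathbb P(|N|>x)$ with $N\sim\mathcal N(0,1)$. The Lasso is now coordinatewise soft thresholding. By the Mills ratio bounds,
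$$\sum_j\bar F(\kappa_j)=n,\qquad\theta^2=\frac1n\sum_j\mathbb E(|N|-\kappa_j)_+^2\asymp\frac1n\sum_j\frac{\bar F(\kappa_j)}{1+\kappa_j^2}.\tag{7}$$
So $\theta\to0$ if and only if $\#\{j:\kappa_j\le A\}=o(n)$ for every $A$. Equivalently, $\kappa_i\to\infty$ for $i=\lceil\delta n\rceil$ and every $\delta\in(0,\frac12)$.

By the first equation in (7), $\kappa_i>A$ holds exactly when $\sum_j\bar F\big(A\sqrt{\lambda_i/\lambda_j}\big)>n$. Since $\bar F(x)\ge ce^{-x^2}$, the stated condition is sufficient.

Conversely, suppose $\kappa_i\to\infty$. Since $\bar F(x)\le e^{-x^2/2}$, for every $A'$ we eventually have $\sum_{j>i}e^{-A'\lambda_i/\lambda_j}\ge n/3$. For $j>i$ we have $\lambda_i/\lambda_j\ge1$, so $\sum_je^{-A\lambda_i/\lambda_j}\ge e^{A'-A}n/3$ whenever $A'>A$. Let $A'\to\infty$. ∎

## Appendix D. Missing Proof of Theorem 6.1

Take $\sigma=1$. Write $\Phi/\sqrt n=af\mathbf 1^\top+X$, where $f$ and the columns $X_j$ are independent $\mathcal N(0,I_n/n)$ vectors. Put $\xi=\epsilon/\sqrt n$. Then
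$$Y/\sqrt n=\xi+f+X\beta^*,\qquad\mathcal E(\beta)=(a\mathbf 1^\top\beta-1)^2+|\beta-\beta^*|^2 .$$

Let $\Pi$ be the projection onto $\operatorname{span}(\xi,f)$. With probability tending to one, the pair $(\xi,f)$ is orthonormal up to $o(1)$, $|X\beta^*|=o(1)$, and
$$\max_j|\Pi X_j|\le(1+o(1))a,\qquad\min_{|u|=1}\max_j\langle u,X_j\rangle\ge(1-o(1))a .\tag{8}$$
The first bound in (8) is a union bound. For the second, apply the GMT with $z$ in the probability simplex. In the auxiliary problem, take $z$ uniform on the $n$ largest coordinates of $g$. This gives at least $(1-o(1))\sqrt{2\log(p/n)/n}-|h|/\sqrt n=(1-o(1))a$.

**Basis Pursuit.** By (8), the convex hull of the $X_j$ contains $(1-o(1))aB_2$. Fix $\delta>0$. Since $\sqrt{1+\delta^2}<1+\delta$, there is $\beta\ge0$ with
$$a\mathbf 1^\top\beta=1+\delta,\qquad X\beta=\xi-\delta f+X\beta^* .$$
This vector interpolates, so $a\|\hat\beta_{\rm BP}\|_1\le1+o_P(1)$.

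Put $v=(a\mathbf 1^\top\beta-1,\ \beta-\beta^*)$, so that interpolation reads $[f,X]v=\xi$. For $g\sim\mathcal N(0,I_{p+1}/n)$, with probability tending to one, all $\beta$ satisfy
$$\langle g,v\rangle\le(1+o(1))a\|\beta\|_1+o(1)(1+|v|).$$
As in the proof of (U2), every interpolant therefore satisfies
$$\sqrt{1+|v|^2}\le(1+o(1))a\|\beta\|_1+o(1)(1+|v|).$$
Hence $\mathcal E(\hat\beta_{\rm BP})=|v|^2\to0$ in probability.

**The flow.** Rescale time so that $a\|\dot\beta\|_1\le1$, and freeze the path at its interpolation time $T$. Let $r=(Y-\Phi\beta)/\sqrt n$. Applying the second bound in (8) to $\pm r$ gives
$$\tfrac d{dt}\tfrac12|r|^2\le-|\langle f,r\rangle|-(1-o(1))|r| .\tag{9}$$
In particular $T\le2$.

Put $\mu(t)=a\mathbf 1^\top\beta(t)$ and $A(t)=\Pi X\beta(t)$. Both are $(1+o(1))$-Lipschitz, by (8). Identify the plane with $\mathbb R^2$ through an orthonormal basis within $o(1)$ of $(\xi,f)$.

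Take any sequence of realizations on which these estimates hold, and any subsequence along which $\mu$ and $A$ converge uniformly on $[0,2]$. In the limit, $\Pi r$ becomes $(x,q)=(1,1-\mu)-A$. Write $R=|(x,q)|$. Integrating (9) gives
$$\tfrac12R(t)^2\le\limsup\tfrac12|r(t)|^2\le1-\int_0^t(|q|+R).$$
On the other hand,
$$\tfrac d{dt}\tfrac12R^2=-q\dot\mu-\langle(x,q),\dot A\rangle\ge-|q|-R .$$
So equality holds throughout. Almost everywhere, $\dot A=(x,q)/R$ when $R>0$, and $\dot\mu=\operatorname{sign}q$ when $q\ne0$. Moreover $|r|\to R$, so by (9) the time $T$ converges to the first zero of $R$.

While $q>0$, we have $\dot x=-x/R$ and $\dot q=\dot R=-1-q/R$. Thus $R-q$ stays equal to $k=\sqrt2-1$, and $R=(x^2+k^2)/(2k)$. The coordinate $q$ reaches zero when $x=k$, which happens at time
$$t_1=\int_k^1\frac{x^2+k^2}{2kx}\,dx=\frac12+\frac{\sqrt2-1}2\log(1+\sqrt2)<0.683 .$$

Since $|q|$ is nonincreasing, $q$ vanishes from then on. The second coordinate of $\dot A$ is then zero, so $\mu$ stays equal to $t_1$. Every subsequential limit therefore has $\mu(T)=t_1$. Consequently
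$$\mathcal E(\hat\beta_{\rm flow})\ge(1-\mu(T))^2\to(1-t_1)^2>\tfrac1{10}.\qquad∎$$
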